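# A short proof of the Pronzato–Zhigljavsky rate formula for gradient algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract** Pronzato and Zhigljavsky determined the asymptotic rate of a gradient algorithm on a quadratic function when the inverse step-sizes come in symmetric pairs, stay away from the two ends of the spectrum, and have a limiting distribution under which these ends are damped most slowly. Both ends are assumed present in the initial gradient. We derive their formula from one two-sided inequality, with no analysis of the direction of the gradient. The proof also gives the rate without pairing, and it extends to a Hilbert space. For the arcsine density on a slightly shrunken spectral interval, the damping condition is checked without evaluating any singular integral.

**Keywords** Arcsine density · Gradient algorithm · Logarithmic potential · Quadratic operator · Rate of convergence

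## 1 Introduction

Let $A$ be a symmetric matrix, or a bounded self-adjoint operator on a Hilbert space, whose spectrum has smallest point $m>0$ and largest point $M>m$. A gradient algorithm for the minimization of

$$f(x)=\tfrac12(Ax,x)-(x,y)$$

is specified by a starting point $x_0$ and positive control variables $\beta_k$, the inverse step-sizes:

$$x_{k+1}=x_k-g_k/\beta_k,\qquad g_k=Ax_k-y,\qquad k=0,1,2,\dots$$

Since $g_{k+1}=g_k-Ag_k/\beta_k$, we have

$$g_n=P_n(A)g_0,\qquad\text{where } P_n(z)=\prod_{k=0}^{n-1}(1-z/\beta_k).$$

Suppose that $g_0\ne0$. Whenever $g_n\neq0$, write $\nu_n$ for the spectral measure of $A$ associated with the unit vector $g_n/\|g_n\|$. This is a probability measure on $[m,M]$. For a matrix, $\nu_n(\lambda)$ is the fraction of $\|g_n\|^2$ carried by the eigenspace of $\lambda$. Let $S$ be the support of $\nu_0$. The mean rate $R_n$ over $n$ iterations is given by

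$$R_n^{\,n}=\frac{(g_n,g_n)}{(g_0,g_0)}=\int_S P_n(\lambda)^2\,\nu_0(d\lambda), \tag{1}$$

and the asymptotic rate is $R=\lim_{n\to\infty}R_n$, when this limit exists.

The main result of Pronzato and Zhigljavsky [5, Th. 2] expresses $R$ through the limiting distribution of the $\beta_k$; its hypotheses are recalled in Remark 1. With arcsine distributions it yields rates arbitrarily close to

$$R_\infty=\left(\frac{\sqrt M-\sqrt m}{\sqrt M+\sqrt m}\right)^2,$$

the limiting worst-case rate of the conjugate gradient method. The resulting algorithm was developed further in [8].

The proof in [5] has three stages. First, $\nu_n$ is shown to concentrate exponentially fast on $\{m,M\}$. Next, the effect of a symmetric pair of steps on a two-point measure is computed exactly. Finally, the errors made in replacing $\nu_n$ by a two-point measure are bounded and summed. In a Hilbert space, the first and last stages require further estimates.

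None of these stages is needed below. We bound (1) from below by the contribution of an endpoint. We bound it from above by moving $\lambda$ off the real axis, which can only increase $|P_n|$ because the roots of $P_n$ are real. The same move verifies the hypothesis of the theorem for the arcsine density. The concentration of $\nu_n$ comes out afterwards as a by-product.

The tools are classical. The analysis of step-sizes through $P_n$ appears in Young [7]. Its connection with the distribution of the roots and with potential theory is treated by Eiermann, Niethammer and Varga [3] and by Driscoll, Toh and Trefethen [2]. Our upper bound, which we prove directly, is a case of the principle of descent [6, Th. I.6.8]. Averages of logarithms are already used in [5] to study $\nu_n$, as is the related majorant $\log(|\beta-\lambda|+\delta)$.

For independent random control variables, the arcsine rate was obtained by Kalousek [4] and, for separable functions that need not be quadratic, by Altschuler and Parrilo [1]. The argument of [1, Sect. 3] is the closest to ours, since it also reads the rate off the slowest coordinate. It uses a strong law of large numbers to find the rate of every coordinate. That step is unavailable for the prescribed sequences of [5], which may hit the interior eigenvalues or approach them arbitrarily fast. Our proof never needs the rates of the interior coordinates.

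Section 2 contains the proof for matrices and the application to the arcsine density. Section 3 treats operators in a Hilbert space, together with the concentration of $\nu_n$.

## 2 Asymptotic rate in finite dimension

### 2.1 Main result

We make the following assumption on the control variables.

**(H)** *All $\beta_k$ belong to a compact set $B\subset(0,\infty)$ that contains neither $m$ nor $M$, and the sequence $\{\beta_k\}$ has an asymptotic distribution function $F$.*

Thus $F$ is carried by $B$, and $n^{-1}\sum_{k<n}u(\beta_k)\to\int u\,dF$ for every function $u$ continuous on $B$. For complex $z$, and with $\log0=-\infty$, set

$$L(z)=\int\log|1-z/\beta|^2\,dF(\beta),\qquad L^*=\max\{L(m),L(M)\}.$$

If $z\notin B$, the integrand is continuous on $B$. Hence $L(z)$ is finite and

$$\frac1n\log|P_n(z)|^2\to L(z),\qquad z\notin B. \tag{2}$$

For real $\lambda$ and $\delta>0$ we have $|\beta-(\lambda+i\delta)|^2=(\beta-\lambda)^2+\delta^2$. By this identity and monotone convergence,

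$$|P_n(\lambda)|\le|P_n(\lambda+i\delta)|,\qquad L(\lambda+i\delta)\text{ decreases strictly to }L(\lambda)\text{ as }\delta\downarrow0. \tag{3}$$

The limit $L(\lambda)$ may be $-\infty$.

**Theorem 1** *Let $A$ be a matrix. Suppose that (H) holds, that $m,M\in S$, and that*

$$L(\lambda)\le L^*\quad\text{for all }\lambda\in S. \tag{4}$$

*Then $R$ exists and $\log R=L^*$. If in addition $\beta_{2j+1}=m+M-\beta_{2j}$ for all large $j$, then*

$$\log R=\int\log\left|\frac{(M-\beta)(\beta-m)}{\beta(m+M-\beta)}\right|dF(\beta)=\int\log\frac{(\beta-m)^2}{\beta^2}\,dF(\beta). \tag{5}$$

*Proof* Choose $a\in\{m,M\}$ with $L(a)=L^*$. For every $\delta>0$, (1) and (3) give

$$\nu_0(a)\,P_n(a)^2\;\le\;R_n^{\,n}\;\le\;\max_{\lambda\in S}|P_n(\lambda+i\delta)|^2. \tag{6}$$

Here $\nu_0(a)>0$, the set $S$ is finite, and none of the points $a$, $\lambda+i\delta$ lies in $B$. So (2) yields

$$L^*\le\liminf_{n\to\infty}\log R_n\le\limsup_{n\to\infty}\log R_n\le\max_{\lambda\in S}L(\lambda+i\delta).$$

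As $\delta\downarrow0$, the last term tends to $L^*$ by (3) and (4). Hence $\log R=L^*$.

Each symmetric pair is mapped to itself by the reflection $\beta\mapsto m+M-\beta$. Under the additional assumption, the limiting distribution is therefore invariant under this reflection, so that

$$\int\log|M-\beta|\,dF=\int\log|\beta-m|\,dF,\qquad\int\log|m+M-\beta|\,dF=\int\log\beta\,dF.$$

Both integrals in (5) then equal $L(m)=L(M)=L^*$. □

*Remark 1* Theorem 1 contains [5, Th. 2], which asserts (5) under the following hypotheses:

1. Every eigenvalue has positive weight under $\nu_0$ (a standing assumption in [5]).
2. The $\beta_k$ are positive, differ from $m$ and $M$, and have an asymptotic distribution function $F$ with compact support in $(0,\infty)$.
3. For some $\varepsilon>0$ and all $j\ge j_0$, we have $\beta_{2j}\in[m+\varepsilon,M-\varepsilon]$ and $\beta_{2j+1}=m+M-\beta_{2j}$.
4. The function $I(\lambda)=\int\log(\beta-\lambda)^2\,dF(\beta)$ satisfies $I(\lambda)<\max\{I(m),I(M)\}$ at every eigenvalue other than $m$ and $M$.

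The first hypothesis gives $m,M\in S$. The second and third give (H), with $B=[m+\varepsilon,M-\varepsilon]\cup\{\beta_k:k<2j_0\}$. The fourth gives (4), because $I-L$ is the finite constant $\int\log\beta^2\,dF$. In particular, neither the pairing nor the strictness of the inequality is needed for $\log R=L^*$.

*Remark 2* The proof uses only the realized sequence $\{\beta_k\}$. It therefore applies to adaptive or random rules along every trajectory that satisfies the hypotheses. The rate is unchanged if progress is measured by $f(x_n)-\min f$, since this quantity lies between $\|g_n\|^2/(2M)$ and $\|g_n\|^2/(2m)$.

### 2.2 Control variables with arcsine density

**Theorem 2** *Let $0<\varepsilon<(M-m)/2$, and suppose that (H) holds with $F$ having the density*

$$\frac1{\pi\sqrt{(\beta-m-\varepsilon)(M-\varepsilon-\beta)}},\qquad m+\varepsilon<\beta<M-\varepsilon.$$

*Then $L(\lambda)<L(m)=L(M)$ for all $\lambda\in(m,M)$. If $A$ is a matrix and $m,M\in S$, then*

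$$R=\left(\frac{M-m+2\sqrt{\varepsilon(M-m-\varepsilon)}}{M+m+2\sqrt{(m+\varepsilon)(M-\varepsilon)}}\right)^2, \tag{7}$$

*which tends to $R_\infty$ as $\varepsilon\downarrow0$.*

*Proof* Put $c=(M+m)/2$, $\ell=(M-m)/2$ and $h=\ell-\varepsilon$. Then $F$ is the distribution function of $\beta=c+h\cos\theta$, with $\theta$ uniform on $[0,2\pi]$. We use the standard Joukowski substitution $z(w)=c+h(w+1/w)/2$, with $|w|>1$. It gives

$$z(w)-\beta=\frac{hw}{2}\left(1-\frac{e^{i\theta}}w\right)\left(1-\frac{e^{-i\theta}}w\right).$$

The series $\log(1-e^{\pm i\theta}/w)=-\sum_{j\ge1}e^{\pm ij\theta}/(jw^j)$ converge uniformly in $\theta$ and have mean zero. Hence $\int\log|z(w)-\beta|\,dF=\log(h|w|/2)$.

Set $r=(\ell+\sqrt{\ell^2-h^2})/h$ and $s=(c+\sqrt{c^2-h^2})/h$. Both exceed $1$, and

$$z(-s)=0,\qquad z(re^{i\phi})=c+\ell\cos\phi+i\sqrt{\ell^2-h^2}\,\sin\phi .$$

The first identity gives $L(z(w))=2\log(|w|/s)$. By the second, $L$ has the constant value $2\log(r/s)$ on an ellipse with major axis $[m,M]$. Each $\lambda\in(m,M)$ lies directly below a point $\lambda+i\delta$ of this ellipse, so (3) gives

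$$L(\lambda)<2\log(r/s)=L(m)=L(M).$$

Theorem 1 now yields $R=(r/s)^2$. This is (7), because $\ell^2-h^2=\varepsilon(M-m-\varepsilon)$ and $c^2-h^2=(m+\varepsilon)(M-\varepsilon)$. As $\varepsilon\downarrow0$, it tends to $(M-m)^2/(\sqrt M+\sqrt m)^4=R_\infty$. □

## 3 Hilbert space case

For an operator, $S$ may be infinite, and $m$ and $M$ need not be atoms of $\nu_0$. It suffices to replace points by small neighbourhoods on both sides of (6).

**Theorem 3** *Let $A$ be a matrix or an operator as in Sect. 1. Suppose that (H) and (4) hold and that $m,M\in S$. Then the conclusions of Theorem 1 hold. If, moreover, the inequality (4) is strict on $S\setminus\{m,M\}$, then for every $\gamma\in(0,(M-m)/2)$ there are $C_\gamma>0$ and $\alpha_\gamma\in(0,1)$ such that*

$$\nu_n([m+\gamma,M-\gamma])\le C_\gamma\alpha_\gamma^n\quad\text{for all }n. \tag{8}$$

*Proof* Choose $a\in\{m,M\}$ with $L(a)=L^*$. For $0<\eta<1$, let $U$ be the open interval with centre $a$ and radius $\eta\operatorname{dist}(a,B)$. Then $\nu_0(U)>0$, and $|\lambda-\beta|\ge(1-\eta)|a-\beta|$ for $\lambda\in U$ and $\beta\in B$. By (1),

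$$R_n^{\,n}\ge\nu_0(U)(1-\eta)^{2n}P_n(a)^2>0.$$

Applying (2) and letting $\eta\downarrow0$, we get $\liminf\log R_n\ge L^*$.

We next show that every nonempty compact set $K\subset S$ contains a point $\lambda$ such that

$$\limsup_{n\to\infty}\frac1n\log\int_KP_n^2\,d\nu_0\le L(\lambda). \tag{9}$$

Let $t_n$ maximize $|P_n|$ on $K$. Pass to a subsequence that realizes the upper limit and along which $t_n$ tends to some $\lambda\in K$. Fix $\delta>0$. Since $B$ is bounded, for large $n$ in the subsequence we have

$$(\beta-t_n)^2\le(\beta-\lambda)^2+\delta^2\quad\text{for all }\beta\in B.$$

The integral in (9) is then at most $|P_n(\lambda+i\delta)|^2$. By (2), the upper limit is at most $L(\lambda+i\delta)$, and letting $\delta\downarrow0$ proves (9).

With $K=S$, (9) and (4) give $\limsup\log R_n\le L^*$. Hence $\log R=L^*$. The evaluation of $L^*$ for symmetric pairs is unchanged.

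For (8), take $K=S\cap[m+\gamma,M-\gamma]$, which we may assume nonempty. The left-hand side of (8) equals $\nu_n(K)=R_n^{-n}\int_KP_n^2\,d\nu_0$. By (9) and the strict inequality, $\limsup n^{-1}\log\nu_n(K)\le L(\lambda)-L^*<0$, which implies (8). □

Using Theorem 3 in place of Theorem 1 in Sect. 2.2 shows that (7) also holds for operators with $m,M\in S$.

*Remark 3* Theorem 3 contains [5, Th. 3]. We read that statement with $\beta_k\in[m+\varepsilon,M-\varepsilon]$ for all $k$, as its proof does. Some restriction on the individual $\beta_k$ is necessary: in dimension two, $\beta_0=m$ and $\beta_1=M$ give $g_2=0$, whatever $F$ is.

With this reading (H) holds, and the assumption made there on $\nu_0$ says that $m,M\in S$. The inequality $L<L^*$ is assumed there on $(m+\varepsilon,M-\varepsilon)$. It extends to all of $(m,M)$, because for $\beta\in[m+\varepsilon,M-\varepsilon]$ we have $|\beta-\lambda|<|\beta-m|$ when $m<\lambda\le m+\varepsilon$, and $|\beta-\lambda|<|\beta-M|$ when $M-\varepsilon\le\lambda<M$. The continuity of $I$, also assumed in [5], is not needed.

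The concentration of $\nu_n$ is expressed in [5] through continuous functions $u$ on $[m,M]$. With $c=(m+M)/2$, that form follows from (8):

$$\left|\int_{[m,c]}(u-u(m))\,d\nu_n\right|\le\max_{[m,m+\gamma]}|u-u(m)|+2\|u\|_\infty C_\gamma\alpha_\gamma^n.$$

The first term on the right tends to zero with $\gamma$, and the same argument applies on $[c,M]$.

For a matrix and small $\gamma$, (8) is also the conclusion of [5, Th. 1], obtained here under (H). That auxiliary theorem is stated with $\beta_k\notin\{m,M\}$ in place of separation from $m$ and $M$. The next example shows that this weaker requirement is insufficient. The main result [5, Th. 2] is unaffected, since its hypotheses imply (H).

*Example 1* Take $A=\operatorname{diag}(1,2,5)$ and $S=\{1,2,5\}$. For $k=2,4,8,\dots$, set $\beta_k=1+e^{-k^2}$ and $\beta_{k+1}=5-e^{-k^2}$. Let all other control variables equal $3$. They form symmetric pairs, their limiting distribution is the point mass at $3$, and

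$$L(2)=\log(1/9)<\log(4/9)=L(1)=L(5).$$

For $n\ge4$, the first $n$ steps include an exceptional pair with $k\ge(n-1)/2$. Every factor of $P_n$ has modulus at most $4$ on $[1,5]$, so $|P_n(1)|$ and $|P_n(5)|$ are at most $4^ne^{-(n-1)^2/4}$. On the other hand, the $\beta_k$ stay away from $2$, so $|P_n(2)|^{2/n}\to1/9$. Consequently $\nu_n(2)\to1$, and $R=1/9$ rather than $4/9$.
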